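# A polynomial-time approximation scheme for the algebraic connectivity of hypergraphs with an excluded minor

Claude

*Autonomous unpublished manuscript*

**Abstract** The algebraic connectivity of a weighted $k$-uniform hypergraph, for even $k\ge4$, is the smallest Z-eigenvalue of its compact Laplacian tensor. Gradient methods for this nonconvex problem are known to reach stationary points. In this paper, we approximate the global minimum. For fixed $k$, $h$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm that finds a feasible vector whose value is within a factor $1+\varepsilon$ of the minimum, provided that the incidence graph has no $K_h$ minor. The weights are arbitrary positive rationals, and all planar hypergraphs are covered. We also prove that, unless P = NP, no such scheme exists for general hypergraphs, and for $h\ge3k+5$ the running time cannot be polynomial in $1/\varepsilon$.

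**Keywords** Laplacian tensor · Fiedler vector · Approximation scheme · Excluded minor · Hypergraph partitioning

## 1 Introduction

Spectral hypergraph partitioning divides objects into groups according to their multiway similarities. Hu and Qi [25] introduced a Laplacian tensor and an algebraic connectivity for even-uniform hypergraphs. Chen et al. [9] defined a normalized version and used its Fiedler vector to partition the vertices. This vector is a global minimizer of a form of degree $k$ on a sphere. Chen et al. minimized the form by a trust region method. Zhang et al. [29] developed faster conjugate gradient methods based on Householder transformations, and proved that every accumulation point is a Z-eigenvector. Their theorem does not compare the resulting eigenvalue with the smallest one.

Global guarantees are harder to obtain. Tensor eigenvalue problems are NP-hard in general [24], and methods that list all real eigenvalues [11] are suited to small tensors. The Laplacian form is a sum of $k$th powers of linear forms. For such sums, Deshpande et al. [13] obtained an approximation factor arbitrarily close to $(k-1)!!$, which is 3 for $k=4$. Guruswami et al. [22] proved that improving this factor for arbitrary linear forms is NP-hard. Any improvement must therefore use the hypergraph structure.

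Many problems with local constraints have approximation schemes on planar graphs [2] and on graphs with an excluded minor [12]. Partitioning problems are more difficult because their constraints are global. Fox et al. [18] gave a bicriteria scheme for planar bisection, and Cohen-Addad et al. [10] gave a quasipolynomial-time $(2+\varepsilon)$-approximation for nonuniform planar sparsest cut. For the spread constant, an analogue of our problem with $k=\infty$, Farhadi et al. [17] proved NP-hardness on weighted stars and gave an approximation scheme on trees.

In this paper, we give a polynomial-time approximation scheme for the algebraic connectivity when $k\ge4$ is a fixed even number and the incidence graph excludes a fixed minor (Theorem 4). No assumption is made on degrees, weight ratios or spectral gaps. To our knowledge, no such scheme was known even for planar hypergraphs. We also prove that some constant factor is NP-hard to achieve for general hypergraphs (Theorem 5). Assuming P ≠ NP, this determines exactly which minor-closed classes of incidence graphs admit a scheme. The guarantee concerns the objective value. The exponent of the running time grows rapidly with $1/\varepsilon$, so the result is theoretical.

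The algorithm records the values of a few vertices near each separator. These values determine the rest of the separator only approximately, so solutions on its two sides do not fit together. Our main step joins them by a martingale transform with a logarithmic cutoff, and the resulting error does not depend on the number of levels of separators.

Several ingredients come from earlier work. Conditioning along a decomposition of logarithmic depth follows Gupta et al. [21]. Alternating between rounding and improving a relaxation follows Carr et al. [7]. Lemma 1 combines known decompositions in the manner of [16, 20], and Lemma 2 uses an argument related to that of Rabinovich [27]. Logarithmic cutoffs are classical in potential theory.

The paper is organized as follows. Section 2 gives the definitions and the results that we quote. Section 3 describes the algorithm, and Sect. 4 analyzes it. Section 5 proves the hardness results. Section 6 contains concluding remarks.

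## 2 Some preliminaries

Throughout, $k\ge4$ is even. Let $G=(V,E,\mathbf w)$ be a connected $k$-uniform hypergraph with $n$ vertices, $m$ edges and positive rational weights written in binary. The degrees are $d_i=\sum_{e\ni i}w_e$. For $\mathbf u\in\mathbb R^V$, let $\bar u_e$ be the average of $\mathbf u$ over $e$, and put

$$
\phi_e(\mathbf u)=\tau\sum_{i\in e}(u_i-\bar u_e)^k,\qquad
\mathcal E(\mathbf u)=\sum_{e\in E}w_e\phi_e(\mathbf u),\qquad
\tau=\frac{k^k}{(k-1)^k+k-1}.
$$

The normalized Laplacian tensor is the symmetric tensor with $\widetilde{\mathcal L}\mathbf x^k=\mathcal E(\mathbf u)$, where $u_i=x_i/d_i^{1/k}$.

**Theorem 1** ([9], Theorems 2.6 and 3.1) *The algebraic connectivity of $G$ is*

$$
\lambda_1(G)=\min\Big\{\widetilde{\mathcal L}\mathbf x^k:\ \mathbf x^T\mathbf x=1,\ \sum_i d_i^{1/k}x_i=0\Big\}.\tag{1}
$$

*It is the smallest Z-eigenvalue of the compact Laplacian tensor, the restriction of $\widetilde{\mathcal L}$ to the hyperplane in (1). A minimizer is a Fiedler vector of $G$.*

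We work with a more general problem. For a positive probability vector $\mu$ on $V$, write $\mu(\mathbf u)=\sum_i\mu_iu_i$ and $\operatorname{Var}\mathbf u=\min_c\sum_i\mu_i(u_i-c)^2$. For nonconstant $\mathbf u$, define

$$
R(\mathbf u)=\frac{\mathcal E(\mathbf u)}{(\operatorname{Var}\mathbf u)^{k/2}},\qquad
\Lambda(G,\mu)=\min_{\mathbf u} R(\mathbf u).
$$

With $D=\sum_i d_i^{2/k}$ and $\mu_i=d_i^{2/k}/D$, we have

$$
\lambda_1(G)=D^{-k/2}\Lambda(G,\mu).\tag{2}
$$

In this case, normalizing the vector $\big(d_i^{1/k}(u_i-\mu(\mathbf u))\big)_i$ gives a feasible point of (1) with value $D^{-k/2}R(\mathbf u)$. We call it the *point associated with* $\mathbf u$.

In the definition of $\Lambda$, we also allow an edge to be a multiset of size $k$ with at least two distinct vertices. In all cases $\phi_e^{1/k}$ is a seminorm. Since $1\le\tau\le4$,

$$
\tfrac12\max_{i,j\in e}|u_i-u_j|\le\phi_e(\mathbf u)^{1/k}\le2\max_{i,j\in e}|u_i-u_j|.\tag{3}
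$$

The *incidence graph* $I(G)$ has node set $V\cup E$, with $i$ adjacent to $e$ when $i\in e$. The hypergraph is *planar* if $I(G)$ is planar.

A *tree decomposition* is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Decompositions of bounded width can be found in polynomial time when they exist [5]. We use the following standard *separator property*. Given a probability measure on the vertices and $\beta>0$, there are fewer than $1/\beta$ bags whose deletion leaves only components of measure at most $\beta$. To find them, root the tree. Repeatedly select a lowest bag whose subtree contains undiscarded measure greater than $\beta$, and discard the vertices of that subtree.

In a graph with linearly ordered nodes, $a$ *weakly $l$-reaches* $b$ if $b$ is the least node on some path from $a$ to $b$ with at most $l$ edges.

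**Theorem 2** *Fix $h$. For a graph with no $K_h$ minor, the following can be computed in polynomial time.*

*(a) ([8]) Given positive edge lengths and $r>0$: a partition into clusters, each inducing a connected subgraph of diameter at most $r$. After the clusters are contracted, any two nodes that were at distance at most $r$ are joined by a path with at most $s=s(h)$ edges.*

*(b) ([15, 23]) For fixed $l$: an order in which every node weakly $l$-reaches at most $\omega(h,l)$ nodes.*

*(c) ([12, 14]) For fixed $q\ge2$: a coloring of the nodes with $q$ colors such that deleting any one color class leaves treewidth bounded in terms of $h$ and $q$.*

For a random variable $X$, write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Theorem 3** (Burkholder [6]) *For martingale differences $\Delta_1,\dots,\Delta_r$, the quantities $\|\sum_j\Delta_j\|_k$ and $\|(\sum_j\Delta_j^2)^{1/2}\|_k$ are comparable up to factors depending only on $k$.*

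## 3 Approximation algorithm for the smallest Z-eigenvalue

In Sects. 3 and 4, $I(G)$ has no $K_h$ minor, $\mu$ is rational, and $1/\varepsilon$ is a sufficiently large integer. The letter $C$ denotes constants depending only on $k$ and $h$. Polynomial bounds and $O(\cdot)$ refer to fixed $k,h,\varepsilon$. Set

$$
L=\varepsilon^{-2},\qquad \eta=2^{-L}\varepsilon,\qquad M=\varepsilon^{-4}.
$$

Until the proof of Theorem 4, we assume that the weights have been scaled so that

$$
\tfrac12\le\Lambda(G,\mu)\le1.\tag{4}
$$

The algorithm maintains an estimate $\mathbf z$ of the energy of a minimizer on each edge. It belongs to

$$
Z=\Big\{\mathbf z\in\mathbb R^E:\ \mathbf z\ge0,\ \sum_e z_e\le1\Big\}.
$$

Given a rational $\mathbf z\in Z$, let $\ell_e$ be the least integer power of two with $w_e\ell_e^k\ge2^k(z_e+2/m)$. Then

$$
\sum_e w_e\ell_e^k\le3\cdot4^k.\tag{5}
$$

Give every edge of $I(G)$ at the node $e$ length $\ell_e/2$, and let $\operatorname{dist}$ be the shortest path metric. For a node $a$ and a set $S$ of nodes, put

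$$
A(a)=1+\sum_{j\in V}\mu_j\operatorname{dist}(a,j),\qquad
\delta(a,S)=\min\Big\{1,\frac{\operatorname{dist}(a,S)}{A(a)}\Big\}.
$$

Both $A$ and $\min\{A,\operatorname{dist}(\cdot,S)\}$ are 1-Lipschitz. Hence

$$
|\delta(i,S)-\delta(j,S)|\le\frac{2\ell_e}{A(i)}\qquad(i,j\in e).\tag{6}
$$

We first decompose this metric space.

**Lemma 1** *There is a constant $\kappa=\kappa(h)\geq1$ with the following property. Let $\Gamma$ have positive edge lengths and no $K_h$ minor, let $r>0$, and fix $q\ge2$. In polynomial time one can find a partition $\mathcal P$ of its nodes and edge sets $D_1,\dots,D_q$ of the quotient graph $\Gamma/\mathcal P$ such that:*

*(a) any two nodes in one part are at distance at most $\kappa r$;*

*(b) every closed ball of radius $r$ meets at most $\kappa$ parts;*

*(c) every quotient edge belongs to at most $\kappa$ of the sets $D_j$, and each graph $\Gamma/\mathcal P-D_j$ has treewidth bounded in terms of $h$ and $q$.*

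*Proof* Delete the edges longer than $r$, and apply Theorem 2(a). Contracting the resulting clusters gives a graph $H_0$. Let $H$ be the graph obtained by the same contractions with the long edges retained. Both are minors of $\Gamma$.

Order $H_0$ by Theorem 2(b) with $l=2s$, and write $\omega=\omega(h,2s)$. For a cluster $B$, let $\operatorname{low}(B)$ be the least cluster within $s$ steps of $B$ in $H_0$. A part $P$ is the union of all clusters with a given value of $\operatorname{low}$, and we denote this value by $B_P$. Two nodes of a part are at distance at most $(4s+1)r$, which proves (a).

Let $B(a)$ be the cluster of $a$. Suppose that $b\in P$ is within distance $r$ of $a$. Walk from $B(a)$ to $B(b)$, and then to $B_P$, using at most $s$ steps each time. The whole walk stays within $s$ steps of $B(b)$, so $B_P$ is its least cluster. Thus $B(a)$ weakly $2s$-reaches $B_P$. There are at most $\omega$ such parts, which proves (b).

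Color $H$ by Theorem 2(c). For each quotient edge $PP'$, choose an edge $ab$ of $\Gamma$ with $a\in P$ and $b\in P'$. Choose shortest paths in $H_0$ from $B(a)$ to $B_P$ and from $B(b)$ to $B_{P'}$. Put $PP'$ in $D_j$ if either path contains color $j$. This occurs for at most $2s+2$ indices.

Fix $j$. For each part $P$, let $H_P$ be the union of the chosen paths to $B_P$ over the quotient edges at $P$ outside $D_j$. Unless $P$ is isolated in $\Gamma/\mathcal P-D_j$, this is a nonempty connected graph avoiding color $j$. Each of its clusters weakly $s$-reaches $B_P$. Therefore a cluster belongs to at most $\omega$ of the graphs $H_P$. If $PP'$ is a quotient edge outside $D_j$, then $H_P$ and $H_{P'}$ contain clusters adjacent in $H$.

Take a tree decomposition of bounded width of $H$ without color $j$. Replace each cluster by the parts $P$ for which $H_P$ contains it, and add a separate bag for each isolated part. This gives the decomposition required in (c). □

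**Lemma 2** *We have $\sum_i\mu_iA(i)^2\le C$.*

*Proof* By (3), (4) and (5), every 1-Lipschitz function has variance at most $C$.

Apply Lemma 1 to $I(G)$ at a scale $r$. Mark each part independently with probability $1/2$. Let $f(i)$ be the minimum of $r$ and the distance from $i$ to the marked parts. If $\operatorname{dist}(i,j)>(\kappa+1)r$, the part containing $i$ misses the ball of radius $r$ about $j$. Hence $f(i)=0$ and $f(j)=r$ with probability at least $2^{-\kappa-1}$.

Since $\operatorname{Var}f=\frac12\sum_{i,j}\mu_i\mu_j(f(i)-f(j))^2$, it follows that

$$
\sum_{\operatorname{dist}(i,j)>(\kappa+1)r}\mu_i\mu_j\le Cr^{-2}.
$$

Integrating over $r\ge1$ gives $\mu(A)\le C$. Also $\operatorname{Var}A\le C$, because $A$ is 1-Lipschitz. □

**Lemma 3** *There is a rational $\rho=\rho(h,\varepsilon)\in(0,1)$ for which the following can be computed in polynomial time: a set $F\subseteq E$, a rooted tree $\mathcal T$ with at most $n+1$ nodes, a home $t(i)\in\mathcal T$ for every vertex $i$, and sets of pins $P_t\subseteq V$. They have these properties.*

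*(a) The sets $P_t$ increase from parent to child, and $|P_t|\le N$ for an integer $N=O(\log n)$.*

*(b) $\delta(i,P_{t(i)})\le\eta$ for every $i$.*

*(c) If $e\notin F$, the homes of its vertices lie on one path from the root.*

*(d) If $t$ is not the root, the set $V_t$ of vertices with home at or below $t$ has $\mu$-measure at most $\varepsilon^2$.*

*(e) Let $U=\{i\in V:\delta(i,F)<\rho\}$, and let $F^+$ consist of $F$ and the edges meeting $U$. Then*

$$
\sum_{i\in U}\mu_iA(i)^2+\rho^{-k}\sum_{e\in F^+}w_e\ell_e^k\le\varepsilon^2.\tag{7}
$$

In (e), $F$ is regarded as a set of nodes of $I(G)$.

*Proof* Divide the length of each edge $ab$ of $I(G)$ by $\min\{A(a),A(b)\}$, and call the resulting metric $\operatorname{dist}'$. Along a path from $a$, a step of new length $x$ multiplies the sum of $A(a)$ and the old length traveled by at most $1+x$. Thus

$$
\operatorname{dist}(a,b)\le A(a)\big(\exp(\operatorname{dist}'(a,b))-1\big).\tag{8}
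$$

Since $A$ is 1-Lipschitz, we also have

$$
\operatorname{dist}'(a,b)\le\frac{2\operatorname{dist}(a,b)}{A(a)}
\quad\text{if }\operatorname{dist}(a,b)\le\frac{A(a)}2.\tag{9}
$$

Apply Lemma 1 to the new lengths with $r=\eta/(24\kappa)$, and set $\rho=r/4$.

*Choice of $F$.* Let $F_j$ consist of the edges $e\in E$ having an incidence that maps to a quotient edge in $D_j$. Each $e$ belongs to at most $k\kappa$ of these sets.

Suppose that $\operatorname{dist}(i,e)<\rho A(i)$. Then $\ell_e/2<\rho A(i)$. By (9), $e$ and all its vertices lie in the $\operatorname{dist}'$-ball of radius $r$ about $i$. This ball meets at most $\kappa$ parts, so $\delta(i,F_j)<\rho$ for at most $\kappa^3$ indices $j$.

By (5) and Lemma 2, the left sides of (7) for $F_1,\dots,F_q$ sum to at most $C\rho^{-k}$. Take $q=\lceil C\rho^{-k}\varepsilon^{-2}\rceil$, and let $F=F_j$ minimize the left side. This proves (e).

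*Choice of pins.* For a part $P$, let $V[P]$ consist of the vertices in $P$ and the vertices of the edges $e\in P$. If $P$ is a single node, use all of $V[P]$ as its pins. Otherwise, use any one vertex of $V[P]$.

In the second case, let $\Delta$ be the diameter of $P$ in $\operatorname{dist}$. Each $e\in P$ satisfies $\ell_e/2\le\Delta$. Therefore each $i\in V[P]$ is within $\Delta$ of some $a\in P$ and within $3\Delta$ of the pin. By (8),

$$
\Delta\le4\kappa rA(a)\le\frac\eta6\big(A(i)+\Delta\big).
$$

Hence $3\Delta\le\eta A(i)$. In both cases, every $i\in V[P]$ is within $\eta A(i)$ of a pin of $P$.

*Choice of the tree.* Take a tree decomposition of bounded width of $I(G)/\mathcal P-D_j$. Replace each part $P$ by the vertices in $P$ and the vertices of the edges in $P\setminus F$. If $i\in e\notin F$, the parts of $i$ and $e$ are equal or adjacent in this graph. So the result is a tree decomposition of the graph $G'$ that joins two vertices whenever they share an edge outside $F$. Each bag inherits $O(1)$ pins from its parts.

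At the root of $\mathcal T$, delete fewer than $\varepsilon^{-2}$ bags so that every remaining component of $G'$ has measure at most $\varepsilon^2$. Create a child for each component. In each component, delete the vertices of one bag so that the remaining components have at most half as many vertices, and recurse.

The home of a vertex is the node at which it is deleted. Let $P_t$ contain the pins of all bags used at $t$ and its ancestors. The depth is at most $1+\log_2n$, which gives (a). Properties (b) and (d) hold by construction. Adjacent vertices of $G'$ stay in one component until one of them is deleted, which gives (c). □

We next construct a linear relaxation. Let $r_e$ be the least integer power of two with $w_er_e^k\ge1$, and define the polytope

$$
\mathcal B=\big\{\mathbf u:\ \mu(\mathbf u)=0,\quad |u_i|\le1/\mu_i\ \ (i\in V),\quad |u_i-\bar u_e|\le r_e\ \ (i\in e\in E)\big\}.
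$$

In $w_e\phi_e$, replace each $k$th power by the maximum of its tangents at polynomially many equally spaced points of $[-r_e,r_e]$. Since $w_er_e^k\le2^k$, this gives a convex piecewise linear function $g_e$ with

$$
w_e\phi_e-\varepsilon/m\le g_e\le w_e\phi_e\quad\text{on }\mathcal B.\tag{10}
$$

Each node of $\mathcal T$ receives a list of polytopes, called *cells*, which are either *active* or *stopped*. Give the root a fictitious parent with the single active cell $\mathcal B$. A cell $Q$ at the parent of $t$ has the following *successors* at $t$.

If $Q$ is stopped, its only successor is a stopped copy of itself. If $Q$ is active, it has the active successors

$$
Q\cap\big\{c_a\eta A(a)\le u_a\le(c_a+1)\eta A(a)\ \text{ for all }a\in P_t\big\}.
$$

Here $\mathbf c\in\mathbb Z^{P_t}$ ranges over the vectors that extend the vector defining $Q$ and satisfy $\sum_a|c_a|\le(M/\eta+1)N$. An active cell also has the stopped successors

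$$
Q\cap\Big\{\sum_{a\in P_t}s_au_a/A(a)\ge MN\Big\},\qquad \mathbf s\in\{-1,1\}^{P_t}.
$$

The successors of $Q$ cover $Q$. Cells with different labels or predecessors are regarded as different, so a cell determines all its predecessors. There are $2^{O(N)}$ choices of $\mathbf c$ and $\mathbf s$. Hence the total number of cells is polynomial.

To measure the variance, attach an extra leaf $t^+(i)$ below $t(i)$ for every vertex $i$. Cover $[-1/\mu_i,1/\mu_i]$ by $[-\varepsilon,\varepsilon]$ and polynomially many intervals $\pm[\varepsilon(1+\varepsilon)^l,\varepsilon(1+\varepsilon)^{l+1}]$. Every cell $Q$ at $t(i)$ has one successor $Q'=Q\cap\{u_i\in J\}$ at $t^+(i)$ for each such interval $J$. Put $v(Q')=\max_{x\in J}x^2$. Then

$$
u_i^2\le v(Q')\le(1+\varepsilon)^2u_i^2+\varepsilon^2\quad\text{on }Q'.\tag{11}
$$

The variables of the relaxation are $\mathbf z'\in Z$ and, for each cell $Q$, a number $\pi_Q\ge0$ and a vector $\mathbf y_Q\in\mathbb R^V$. The constraints are as follows.

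- **(R1)** The numbers $\pi_Q$ at the root sum to one. For every cell $Q$ and every child of its node, $(\pi_Q,\mathbf y_Q)$ is the sum of $(\pi_{Q'},\mathbf y_{Q'})$ over the successors of $Q$ at that child.
- **(R2)** $\mathbf y_Q$ satisfies the inequalities defining $Q$, with their constant terms multiplied by $\pi_Q$.
- **(R3)** $\sum_{Q\text{ at }t}\pi_Qg_e(\mathbf y_Q/\pi_Q)\le z'_e$ for every edge $e$ and every node $t$, including the extra leaves.
- **(R4)** $\sum_i\mu_i\sum_{Q\text{ at }t^+(i)}\pi_Qv(Q)\ge1$.

By (R2), $\mathbf y_Q=0$ when $\pi_Q=0$, and the corresponding term in (R3) is zero. Each term in (R3) is a sum of maxima of linear functions of $(\pi_Q,\mathbf y_Q)$. Thus the constraints can be written as a linear system of polynomial size. Let $K(\mathbf z)$ be the set of vectors $\mathbf z'$ occurring in its solutions.

**Lemma 4** *There is a point $\mathbf z^*\in Z$ that belongs to $K(\mathbf z)$ for every $\mathbf z$.*

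*Proof* By (4), some $\mathbf u^*$ has mean zero, variance one and energy at most one. It lies in $\mathcal B$. Put $z_e^*=w_e\phi_e(\mathbf u^*)$.

Starting at the root, choose at each node a cell that contains $\mathbf u^*$ and succeeds the cell chosen at the parent. Set $(\pi_Q,\mathbf y_Q)=(1,\mathbf u^*)$ on the chosen cells and zero elsewhere. The constraints follow from (10) and (11). □

A solution of the relaxation is rounded as follows. Choose a root cell $Q$ with probability $\pi_Q$. Given the cell $Q$ at a node, choose a successor $Q'$ with probability $\pi_{Q'}/\pi_Q$, independently at each child. If $Q$ is chosen at $t$, put $\mathbf X^t=\mathbf y_Q/\pi_Q$. Then $\mathbf X^t\in Q$, and by (R1) these vectors form a martingale along every path from the root.

Define $\psi:[0,1]\to[0,1]$ by $\psi(2^l\eta)=l/L$ for $0\le l\le L$, with linear interpolation. Set $\psi=0$ below $\eta$ and $\psi=1$ above $\varepsilon$. Then

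$$
0\le\psi(x')-\psi(x)\le\frac{2(x'-x)}{L\max\{x,\eta\}}\qquad(x'\ge x).\tag{12}
$$

For a vertex $i$, let $t_0,\dots,t_r=t(i)$ be the path from the root to its home. Put

$$
Y_i=X_i^{t_0}+\sum_{j=1}^r\psi\big(\delta(i,P_{t_{j-1}})\big)\big(X_i^{t_j}-X_i^{t_{j-1}}\big),\tag{13}
$$

and

$$
\widehat u_i=\theta_iY_i,\qquad \theta_i=\min\{1,\delta(i,F)/\rho\}.\tag{14}
$$

Finally, let $\Phi(\mathbf u)=\frac k2\operatorname{Var}\mathbf u-\mathcal E(\mathbf u)$.

**Algorithm 1** Approximation of the global minimum under (4).

**Step 0.** Set $\mathbf z=0$.

**Step 1.** Construct the metric, the decomposition of Lemma 3 and the relaxation for $\mathbf z$.

**Step 2.** Find the point $\mathbf z'\in K(\mathbf z)$ nearest to $\mathbf z$ in the Euclidean norm $|\cdot|$, together with a corresponding solution of (R1)–(R4).

**Step 3.** If $|\mathbf z'-\mathbf z|>1/m$, round each entry of $\mathbf z'$ down to a multiple of $1/(4m^3)$, replace $\mathbf z$ by the result, and return to Step 1.

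**Step 4.** Fix the random cells one at a time, with parents before children. Each time, choose a cell that maximizes the conditional expectation of $\Phi(\widehat{\mathbf u})$. Output the resulting vector (14).

## 4 Error and complexity analysis

**Lemma 5** *Algorithm 1 returns to Step 1 at most $2m^2$ times and runs in polynomial time.*

*Proof* The set $K(\mathbf z)$ is convex and contains $\mathbf z^*$. Therefore

$$
|\mathbf z'-\mathbf z^*|^2\le|\mathbf z-\mathbf z^*|^2-|\mathbf z'-\mathbf z|^2.
$$

The rounding in Step 3 adds at most $1/(2m^2)$ to the squared distance. Each return thus decreases it by at least $1/(2m^2)$, and its initial value is at most one.

Step 2 is a convex quadratic program with rational data of polynomial size, so it can be solved in polynomial time [26]. In Step 4, $\widehat u_i$ is determined by the cell at $t(i)$. A monomial of $\Phi$ therefore depends on the cells at no more than $k$ nodes. There are polynomially many choices for those cells, and the conditional probability of each consistent choice is a product of transition probabilities. Hence all the conditional expectations can be computed in polynomial time. □

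We now analyze the random vectors defined by the last solution found in Step 2. For this solution, $z'_e\le z_e+1/m$ for all $e$.

**Lemma 6** *(a) At every node $t$, including the extra leaves,*

$$
\mathbb E\,w_e\phi_e(\mathbf X^t)\le z'_e+\varepsilon/m,\qquad
\|X_i^t-X_j^t\|_k\le\operatorname{dist}(i,j),\qquad
\|X_i^t\|_k\le A(i).
$$

*(b) If $t'$ is a descendant of $t$ and is not an extra leaf, then*

$$
\|X_i^{t'}-X_i^t\|_k\le4\max\{\eta,\delta(i,P_t)\}\,A(i).
$$

*(c) $\|X_i^{t^+(i)}-X_i^{t(i)}\|_2\le6\varepsilon A(i)$.*

*Proof* The first bound in (a) follows from (R3) and (10). Its right side is at most $z_e+2/m$. By (3), $\|X_i^t-X_j^t\|_k\le\ell_e$ for $i,j\in e$. Summing along a shortest path gives the second bound. The third follows from $X_i^t=\sum_j\mu_j(X_i^t-X_j^t)$.

If $\delta(i,P_t)=1$, part (b) follows from (a). Otherwise, let $a\in P_t$ be nearest to $i$, so that $A(a)\le2A(i)$. If the cell at $t$ is stopped, then $\mathbf X^{t'}=\mathbf X^t$. If it is active, both vectors lie in it. In either case $|X_a^{t'}-X_a^t|\le\eta A(a)$. Hence

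$$
\|X_i^{t'}-X_i^t\|_k\le2\operatorname{dist}(i,a)+2\eta A(i),
$$

which proves (b).

For (c), let $t=t(i)$. On the event that the cell at $t$ is active, the same argument and Lemma 3(b) bound the norm of the difference by $4\eta A(i)$. If the cell is stopped, then $\sum_{a\in P_t}|X_a^t|/A(a)\ge MN$. By (a), this sum has expectation at most $N$. The stopped event thus has probability at most $1/M$. By Hölder's inequality, it contributes at most $2A(i)M^{-(1/2-1/k)}\le2\varepsilon A(i)$. □

The next lemma is the main estimate.

**Lemma 7** $\mathbb E\,\mathcal E(\widehat{\mathbf u})\le1+C\varepsilon$.

*Proof* The coefficients in (13) are deterministic, lie in $[0,1]$, and are nonincreasing in $j$. Thus $Y_i$ is a convex combination of the variables $X_i^{t_j}$, and

$$
\|Y_i\|_k\le A(i).\tag{15}
$$

Fix $e\notin F$. By Lemma 3(c), some path $t_0,\dots,t_r$ from the root of $\mathcal T$ contains the homes of all its vertices. By Lemma 3(b), extending a path beyond $t(i)$ adds only zero terms to (13). We may therefore use this one path for every $i\in e$. Put

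$$
\psi_j(i)=\psi\big(\delta(i,P_{t_{j-1}})\big),\qquad
\psi_j(e)=\max_{i\in e}\psi_j(i),
$$

and

$$
\mathbf W^e=\mathbf X^{t_0}+\sum_{j=1}^r\psi_j(e)\big(\mathbf X^{t_j}-\mathbf X^{t_{j-1}}\big).
$$

This vector is a convex combination of the $\mathbf X^{t_j}$. By convexity and Lemma 6(a),

$$
\mathbb E\,w_e\phi_e(\mathbf W^e)\le z'_e+\varepsilon/m.\tag{16}
$$

Fix $i\in e$, and write

$$
\Delta_j=X_i^{t_j}-X_i^{t_{j-1}},\qquad
b_j=\psi_j(e)-\psi_j(i),\qquad
x_j=\max\{\eta,\delta(i,P_{t_{j-1}})\}.
$$

Then $W_i^e-Y_i=\sum_jb_j\Delta_j$. If $x_j\ge\varepsilon$, we have $b_j=0$. In general, (6) and (12) give

$$
0\le b_j\le\frac{4\ell_e}{LA(i)x_j}.
$$

For $0\le l<L$, let $J_l=\{j:2^l\eta\le x_j<2^{l+1}\eta\}$. Since $x_j$ is nonincreasing, $J_l$ is an interval of indices. The sum of $\Delta_j$ over $J_l$ telescopes, so Lemma 6(b) bounds its $k$-norm by $8\cdot2^l\eta A(i)$. By Theorem 3,

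$$
\Big\|\sum_{j\in J_l}\Delta_j^2\Big\|_{k/2}\le C\big(2^l\eta A(i)\big)^2.
$$

Apply Theorem 3 again, followed by the triangle inequality for the $(k/2)$-norm:

$$
\|W_i^e-Y_i\|_k^2
\le C\sum_{l=0}^{L-1}\Big(\frac{4\ell_e}{LA(i)2^l\eta}\Big)^2\Big\|\sum_{j\in J_l}\Delta_j^2\Big\|_{k/2}
\le\frac{C\ell_e^2}{L}=C\varepsilon^2\ell_e^2.\tag{17}
$$

This bound does not depend on the length of the path.

By (3) and (17), $\mathbb E\,\phi_e(\mathbf Y-\mathbf W^e)\le(C\varepsilon\ell_e)^k$. Minkowski's inequality, (16) and (5) now yield

$$
\Big(\sum_{e\notin F}\mathbb E\,w_e\phi_e(\mathbf Y)\Big)^{1/k}\le(1+\varepsilon)^{1/k}+C\varepsilon.\tag{18}
$$

We also have $\|Y_i-Y_j\|_k\le C\ell_e$ whenever $i,j\in e\notin F$.

It remains to account for the factors $\theta_i$. On an edge outside $F^+$, the vectors $\widehat{\mathbf u}$ and $\mathbf Y$ agree. If $i\in e\in F$, then $\theta_i\le\ell_e/(2\rho A(i))$, so (15) gives $\|\widehat u_i\|_k\le\ell_e/(2\rho)$. If $i,j\in e\in F^+\setminus F$, then (6) and (15) give

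$$
\|\widehat u_i-\widehat u_j\|_k\le\|Y_i-Y_j\|_k+|\theta_i-\theta_j|\,\|Y_i\|_k\le C\ell_e/\rho.
$$

By (3) and (7), the edges in $F^+$ contribute at most $C\varepsilon^2$ to the expected energy. Together with (18), this proves the lemma. □

**Lemma 8** $\mathbb E\operatorname{Var}\widehat{\mathbf u}\ge1-C\varepsilon$.

*Proof* For a random vector, write $\|\mathbf X\|_*^2=\mathbb E\sum_i\mu_iX_i^2$. Put $T_i=X_i^{t(i)}$ and $T_i^+=X_i^{t^+(i)}$. By (R4) and (11), $\|\mathbf T^+\|_*^2\ge1-2\varepsilon$. Lemmas 2 and 6(c) then give $\|\mathbf T\|_*\ge1-C\varepsilon$.

Let $t^-$ denote the parent of $t$. The vector at the root has mean zero, so

$$
\mu(\mathbf T)=\sum_t\xi_t,\qquad \xi_t=\sum_{i\in V_t}\mu_i\big(X_i^t-X_i^{t^-}\big),
$$

where $t$ runs over the nonroot nodes of $\mathcal T$. When the cells are revealed with parents before children, the $\xi_t$ are martingale differences. Hence they are orthogonal. The Cauchy–Schwarz inequality and Lemma 3(d) give

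$$
\mathbb E\,\mu(\mathbf T)^2
\le\varepsilon^2\sum_t\sum_{i\in V_t}\mu_i\,\mathbb E\big(X_i^t-X_i^{t^-}\big)^2
\le\varepsilon^2\|\mathbf T\|_*^2.
$$

Therefore $\mathbb E\operatorname{Var}\mathbf T\ge1-C\varepsilon$.

In the convex combination (13), $X_i^{t_j}$ has positive weight only if $\delta(i,P_{t_j})<\varepsilon$. Lemma 6(b) thus gives $\|Y_i-T_i\|_k\le4\varepsilon A(i)$, and so $\|\mathbf Y-\mathbf T\|_*\le C\varepsilon$. By (15) and (7), $\|\widehat{\mathbf u}-\mathbf Y\|_*\le\varepsilon$. The result follows because $(\mathbb E\operatorname{Var}\mathbf X)^{1/2}$ is a seminorm bounded by $\|\mathbf X\|_*$. □

**Theorem 4** *Fix an even $k\ge4$, an integer $h$ and $\varepsilon>0$. Let $G$ be a connected $k$-uniform hypergraph with positive rational weights whose incidence graph has no $K_h$ minor. A deterministic polynomial-time algorithm computes a rational vector whose associated point $\mathbf x$ is feasible for (1) and satisfies*

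$$
\lambda_1(G)\le\widetilde{\mathcal L}\mathbf x^k\le(1+\varepsilon)\lambda_1(G).
$$

*More generally, given any positive rational probability vector $\mu$, it computes $\mathbf u$ with $R(\mathbf u)\le(1+\varepsilon)\Lambda(G,\mu)$.*

*Proof* First assume (4). Step 4 never decreases the conditional expectation of $\Phi$. By Lemmas 7 and 8, its output satisfies

$$
\Phi(\mathbf u)\ge\tfrac k2-1-C\varepsilon>0.
$$

In particular, $\mathbf u$ is nonconstant. On the other hand,

$$
\Phi(\mathbf u)\le\max_{v\ge0}\Big(\tfrac k2v-R(\mathbf u)v^{k/2}\Big)=\Big(\tfrac k2-1\Big)R(\mathbf u)^{-2/(k-2)}.
$$

Hence $R(\mathbf u)\le1+C\varepsilon$.

We now remove (4). By (3),

$$
(2n)^{-k}\min_e w_e\le\Lambda(G,\mu)\le2^k\big(2/\min_i\mu_i\big)^{k/2}\sum_e w_e.
$$

The lower bound uses connectedness. The upper bound uses the indicator of a vertex of least mass. Thus polynomially many guesses $\Lambda'$, in geometric progression, include one with $\Lambda\le\Lambda'\le(1+\varepsilon)\Lambda$.

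For each guess, divide the weights by $\Lambda'$ and run Algorithm 1. Abandon the guess if a relaxation is infeasible or there are more than $2m^2$ returns. Every run takes polynomial time. For the original weights, the best nonconstant output satisfies $R(\mathbf u)\le(1+C\varepsilon)\Lambda$.

Finally, for (1), approximate the masses $d_i^{2/k}/D$ by a rational probability vector with relative error at most $\varepsilon$. This changes every variance by a factor between $1-\varepsilon$ and $1+\varepsilon$. Apply (2), and decrease $\varepsilon$ by a constant factor. □

**Example 1** Take the pixels of an image as vertices and its $2\times2$ blocks as edges. This 4-uniform hypergraph is planar, so Theorem 4 applies with arbitrary positive rational similarity weights. It also applies to quadrilateral meshes on a fixed surface. The hypergraphs in the experiments of [29] are built from complete graphs and do not exclude a fixed minor.

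**Remark 1** The point in Theorem 4 can be used to start the method of Zhang et al. By [29, Theorems 3 and 4], every accumulation point of the resulting sequence is then a Z-eigenvector of the compact Laplacian tensor with eigenvalue at most $(1+\varepsilon)\lambda_1(G)$.

## 5 Hardness of the smallest Z-eigenvalue problem

Our reduction uses a star to force nearly binary values, as in [17]; see also [4]. It then uses the fact that $\phi_e$ charges an even split less than a slightly uneven one. Veldt et al. [28] derived hardness of discrete hypergraph cuts from splitting costs of this kind. The encoding of independent sets follows Barahona [3].

We need two known facts about graphs of maximum degree at most three. Their independence number is NP-hard to approximate within some constant factor greater than one [1]. It is also NP-hard to compute exactly when the graph is planar [19].

**Theorem 5** *Fix an even $k\ge4$.*

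*(a) There is $\varepsilon_k>0$ such that approximating $\lambda_1(G)$ within a factor $1+\varepsilon_k$ is NP-hard for connected weighted $k$-uniform hypergraphs.*

*(b) Unless P = NP, no algorithm approximates $\lambda_1(G)$ within $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even if $I(G)$ has no $K_{3k+5}$ minor.*

*Proof* In this proof, implied constants depend only on $k$. Let $\Gamma$ have $n_0$ vertices, $m_0$ edges, maximum degree at most three and independence number $\alpha$. Let $\beta>0$ be a small rational number. We first construct a hypergraph $G_0$ with multiset edges and prescribed masses.

Its vertices are a center $c$ and the following *leaves*: the vertices of $\Gamma$, another $n_0$ dummy vertices, and two terminals $p,q$. Define a probability vector $\nu$ on the leaves by giving each terminal mass $1/3$ and every other leaf mass $1/(6n_0)$. Put $\mu_c=1/2$ and $\mu_a=\nu_a/2$ for each leaf $a$.

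For each leaf $a$, add the edge $\{a,c,\dots,c\}$ with weight $\nu_a$. The energy of these edges is

$$
\mathcal E_0(\mathbf u)=\sum_a\nu_a(u_a-u_c)^k.
$$

Form a multigraph $J$ from $\Gamma$ by adding, for each vertex $a$ of $\Gamma$, $\deg(a)$ copies of $ap$ and two copies of $aq$. It has at most $7n_0$ edges. For every edge $ab$ of $J$, add to $G_0$ the edge consisting of $a$, $b$ and $k/2-1$ further copies of each terminal, with weight $\beta/n_0$. Write the energy of these edges as $\beta\mathcal E_1$.

Consider signs $\sigma_a\in\{-1,1\}$ on the leaves with $\sigma_p=-\sigma_q$. The edge arising from $ab$ has $\phi_e=\tau k$ if $\sigma_a\ne\sigma_b$. Otherwise,

$$
\phi_e=\frac{\tau k}{2}\Big(1-\frac4{k^2}\Big)\Big[\Big(1-\frac2k\Big)^{k-1}+\Big(1+\frac2k\Big)^{k-1}\Big]\ge\frac{21}{16}\tau k.
$$

Let $\gamma>0$ be the difference between these two values.

Let $S$ be the set of vertices of $\Gamma$ with sign $\sigma_p$, and let $e(S)$ count the edges of $\Gamma$ inside $S$. The number of edges of $J$ whose ends have equal signs is

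$$
m_0+2n_0-2\big(|S|-e(S)\big).
$$

The maximum of $|S|-e(S)$ is $\alpha$. Thus the minimum of $\mathcal E_1$ over these sign vectors is

$$
E_*=c_0-2\gamma\alpha/n_0,
$$

where $c_0=O(1)$ is computable from $k,n_0,m_0$.

We claim that

$$
2^{-k/2}\Lambda(G_0,\mu)=1+\beta E_*+O(\beta^{3/2}).\tag{19}
$$

The left side is the minimum of $\mathcal E_0+\beta\mathcal E_1$ subject to $u_c=0$ and $\operatorname{Var}\mathbf u=1/2$. For the upper bound, take optimal signs and choose the dummy signs so that $\nu(\sigma)=0$. This gives the value $1+\beta E_*$.

For the lower bound, let $\mathbf u$ be a minimizer. With powers taken entrywise, the variance constraint reads $\nu(\mathbf u^2)=1+\frac12\nu(\mathbf u)^2$. Hence

$$
\nu(\mathbf u^4)=1+\nu\big((\mathbf u^2-1)^2\big)+\nu(\mathbf u)^2,
\qquad
\mathcal E_0(\mathbf u)\ge\nu(\mathbf u^4)^{k/4}\ge\nu(\mathbf u^4).
$$

The upper bound gives $\mathcal E_0(\mathbf u)\le1+O(\beta)$. Let $\sigma_a$ be the sign of $u_a$, with either choice at zero. Since $|u_a-\sigma_a|\le|u_a^2-1|$, both $\nu(|\mathbf u-\sigma|)$ and $|\nu(\sigma)|$ are $O(\sqrt\beta)$. Equal signs at $p$ and $q$ would give $|\nu(\sigma)|\ge1/3$. So their signs are opposite when $\beta$ is small.

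Each vertex of $\Gamma$ has degree at most eight in $J$, and the terminals have constant mass. The partial derivative of $\mathcal E_1$ at $\sigma$ in coordinate $a$ is therefore $O(\nu_a)$. By convexity,

$$
\mathcal E_1(\mathbf u)\ge\mathcal E_1(\sigma)-O(\sqrt\beta)\ge E_*-O(\sqrt\beta).
$$

Together with $\mathcal E_0(\mathbf u)\ge1$, this proves (19).

We now remove the repeated vertices and realize the masses through degrees. Put $T=n_0\beta^{-3}$. Replace every vertex $a$ by a block $a_1,\dots,a_k$, and make this block an edge of weight $(T\mu_a)^{k/2}$. In each old edge, replace the occurrences of $a$ by $a_1,a_2,\dots$. Merge equal edges by adding their weights. The result is a connected $k$-uniform hypergraph $G$.

The old edges have total weight $O(1)$, and $\mu_a\ge1/(12n_0)$. Therefore

$$
d_{a_l}^{2/k}=T\mu_a\big(1+O(\beta^3)\big).\tag{20}
$$

Let $\mu'_{a_l}=\mu_a/k$. Vectors constant on blocks show that $\Lambda(G,\mu')\le\Lambda(G_0,\mu)=O(1)$. Conversely, by (3), a minimizer for $(G,\mu')$ with variance one varies by $O((T\mu_a)^{-1/2})=O(\beta^{3/2})$ on each block. Make it constant on blocks. This changes its standard deviation, and the $k$th root of its energy on the old edges, by $O(\beta^{3/2})$. Hence

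$$
\Lambda(G,\mu')=\Lambda(G_0,\mu)+O(\beta^{3/2}).
$$

Combining this with (2), (19) and (20), we obtain

$$
(kT/2)^{k/2}\lambda_1(G)=1+\beta\big(c_0-2\gamma\alpha/n_0\big)+O(\beta^{3/2}).
$$

An approximation of $\lambda_1(G)$ within $1+\beta^{3/2}$ thus determines $\alpha/n_0$ up to $O(\sqrt\beta)$. Since $\alpha\ge n_0/4$, a sufficiently small constant $\beta$ proves (a).

For (b), let $\Gamma$ be planar, and take $\beta$ to be a sufficiently small constant multiple of $n_0^{-2}$. The approximation then determines $\alpha$ exactly. Delete from $I(G)$ the $3k$ vertices in the blocks of $c,p,q$. What remains is a subdivision of $\Gamma$ with pendant trees and some tree components, which is planar. So $I(G)$ has no $K_{3k+5}$ minor. □

A minor-closed class other than the class of all graphs excludes some $K_h$. Theorems 4 and 5(a) therefore give the following classification.

**Corollary 1** *Assume P ≠ NP. Fix an even $k\ge4$ and a minor-closed class $\mathcal C$ of graphs. The algebraic connectivity of connected weighted $k$-uniform hypergraphs with incidence graphs in $\mathcal C$ has a polynomial-time approximation scheme if and only if $\mathcal C$ is not the class of all graphs.*

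## 6 Conclusion

For fixed even $k\ge4$, we have shown that the minimum defining the hypergraph Fiedler vector can be approximated to any fixed relative accuracy in polynomial time when the incidence graph excludes a fixed minor. Unless P = NP, this restriction cannot be dropped, and the scheme cannot be made fully polynomial on all such classes. We have not determined the best approximation factor for general hypergraphs. Another remaining question is whether the exponent in Theorem 4 can be made independent of $\varepsilon$.
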